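# Distributed k-Means with Outliers: One Cover Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-means with $z$ outliers, one selects $k$ centers from a metric point set $P$ so as to minimize the sum of squared distances to the centers, ignoring the $z$ largest terms. Dandolo, Pietracaprina and Pucci showed that three MapReduce rounds suffice to match, up to an additive $O(\gamma)$, the ratio of any sequential, possibly bicriteria, algorithm for the weighted problem. Their local memory is sublinear when the doubling dimension $D$ of $P$ is small. Their proof builds three successive covers and establishes a coreset property and a centroid-set property separately. We give a short, self-contained proof that uses one cover and neither property. It rests on the observation that the covering radius is a Lipschitz function. The simpler construction also lowers the memory overhead from $(c/\gamma)^{2D}\log^2|P|$ to $(c^2/\gamma)^{D}\log|P|$. The same lemmas prove the theorem for the original algorithm as well.

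## 1 Introduction

The discrete *k-means* problem asks for $k$ *centers* in a set $P$ of $n$ points of a metric space, minimizing the sum of the squared distances from the points to their nearest centers. A few remote points can dominate this sum. For this reason, *k-means with $z$ outliers* allows the $z$ largest terms to be dropped [2].

When $P$ does not fit on one machine, a standard approach replaces each point with a nearby *proxy* and runs a sequential algorithm on the small weighted set of proxies, the *coreset*. This causes two errors. The points to be served are displaced, and the optimal centers may no longer be available. This paper controls both with one inequality.

### 1.1 Related Work

Let $\beta$ be the ratio of a sequential algorithm for weighted k-means. Let $\alpha$ be the ratio of a sequential algorithm for weighted k-means with $z$ outliers that may use $\rho k$ centers and $\tau z$ outliers, with $\rho,\tau\ge1$. The main theorem of Dandolo, Pietracaprina and Pucci [5, Theorem 3] states that, for $0<\gamma\le(\sqrt3-\sqrt2)/6$, a 3-round MapReduce algorithm finds a set $S$ of at most $\rho k$ centers with

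$$\mathrm{cost}(P\setminus \mathrm{out}_{\tau z}(P,S),S)\le(\alpha+O(\gamma))\cdot \mathrm{OPT}_{k,z}(P). \tag{1}$$

The algorithm does not know $D$, and its local memory is

$$O\!\left(\sqrt{n(\rho k+\tau z)}\cdot\big(8\sqrt{2\beta}/\gamma\big)^{2D}\cdot\log^2 n\right). \tag{2}$$

In (1), $\alpha$ is treated as a constant: the ratio derived in [5] is $(1+O(\gamma))\alpha$. The result also appeared at Euro-Par 2023 and was extended to general powers of the distance in [4]. Our comparisons refer to the arXiv text of [5]; of the two later papers we have consulted only the abstracts.

The exponent $2D$ goes back to Har-Peled and Mazumdar [7]. They obtain a Euclidean coreset from exponential grids around an approximate solution. They then lay a second grid around every coreset point to obtain a *centroid set*, that is, a set containing a near-optimal solution. Mazzetto, Pietracaprina and Pucci [8] carry this design to doubling metrics through a greedy primitive, `CoverWithBalls`. The construction of [5] handles outliers by working with at least $k+z$ centers, and it inserts a third cover between the two in order to save memory.

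We reuse several known ingredients, and prove each of them here:

- The covering primitive, its size bound (Lemma 2), and the standard Facts 2 and 3 are in [8].
- Treating outliers as extra centers is taken from [5].
- Reclustering weighted local solutions (Lemma 3) is the scheme of Guha et al. [6]; see [1] for k-means.
- Applying Minkowski's inequality to square roots of costs is folklore.

### 1.2 Our Contribution

We show that the first cover already contains good centers, provided that all machines build it around the same rough solution. The radius $r(p)$ within which a point $p$ finds its proxy varies slowly with $p$. Hence the displacement of an optimal center $c$ can be charged to any point $p$ that it serves, through $r(c)\le r(p)+\gamma\, d(p,c)$.

The centroid-set proof in [5] uses such an estimate only when $p$ belongs to the set around which the cover is built. That set must then be an accurate coreset itself, which is why the covers are stacked. Using the estimate at every input point removes this requirement. A related pointwise charging underlies the approximate centroid sets of Cohen-Addad, Saulpic and Schwiegelshohn [3], where it serves the analysis of sampling.

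Two of the three covers therefore disappear, along with their analysis and the transfers of cost between them. The coreset lemma, the centroid-set theorem and the argument combining them are replaced by Lemma 1, whose proof is two applications of the triangle inequality. The outcome, Theorem 1, implies (1) and (2) with a smaller memory bound.

**Organization of the paper.** Section 2 fixes notation and records three elementary facts. Section 3 contains the proof, with the coreset in Subsection 3.1 and the main theorem in Subsection 3.2. Section 4, on which nothing else depends, derives (1) and (2) for the unmodified algorithm of [5]. Section 5 concludes.

## 2 Preliminaries

Let $1\le k<n$ and $0\le z<n$. For $S\subseteq P$, write $p^S$ for a point of $S$ nearest to $p$, and set $d_S(p)=d(p,S)=d(p,p^S)$. For $Q\subseteq P$ with weights $\mathbf w$, let $\mathrm{cost}(Q,\mathbf w,S)=\sum_{q\in Q}w_q\,d(q,S)^2$. Unit weights are omitted from the notation. The set $\mathrm{out}_t(P,S)$ consists of $t$ points of $P$ farthest from $S$.

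We work with square roots of costs. For $f:P\to[0,\infty)$, define

$$\|f\|=\Big(\sum_{p\in P}f(p)^2\Big)^{1/2},\qquad \|f\|_{[t]}=\min_{Z\subseteq P,\ |Z|\le t}\Big(\sum_{p\in P\setminus Z}f(p)^2\Big)^{1/2}.$$

Thus $\mathrm{cost}(P\setminus\mathrm{out}_t(P,S),S)=\|d_S\|_{[t]}^2$, and $\mathrm{OPT}_{k,z}(P)$ is the minimum of $\|d_S\|_{[z]}^2$ over all $S\subseteq P$ with $|S|\le k$. Fix a minimizer $S^*$ and put

$$\omega=\sqrt{\mathrm{OPT}_{k,z}(P)},\qquad F=S^*\cup\mathrm{out}_z(P,S^*).$$

Then $|F|\le k+z$ and $\|d_F\|\le\omega$.

A *proxy function* $\pi:P\to P$ defines the weighted set $(T,\mathbf w)$ with $T=\pi(P)$ and $w_q=|\pi^{-1}(q)|$. Units of weight correspond to points of $P$. So the cost of $S$ on $(T,\mathbf w)$, after the $t$ farthest units are discarded, is $\|d_S\circ\pi\|_{[t]}^2$. Its minimum for $t=z$, over all $S\subseteq T$ with $|S|\le k$, is $\mathrm{OPT}_{k,z}(T,\mathbf w)$.

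As in [5], two sequential algorithms are given, with $\alpha,\beta\ge1$.

- `SeqkMeans`$(Q,\mathbf w,m)$ returns at most $m$ points of $Q$ whose cost, without outliers, is within a factor $\beta$ of the best such choice.
- `SeqWeightedkMeansOut`$(T,\mathbf w,k,z)$ returns $S\subseteq T$ with $|S|\le\rho k$ and $\|d_S\circ\pi\|_{[\tau z]}^2\le\alpha\cdot\mathrm{OPT}_{k,z}(T,\mathbf w)$.

**Fact 1.** *If $f,g,h:P\to[0,\infty)$ and $a\ge0$ satisfy $f\le ag+h$ pointwise, then $\|f\|_{[t]}\le a\|g\|_{[t]}+\|h\|$ for every $t\ge 0$.*

*Proof.* Take the set $Z$ attaining $\|g\|_{[t]}$ and apply Minkowski's inequality on $P\setminus Z$. ∎

**Fact 2.** *If $Q\subseteq P$ and $m\ge k+z$, the output $X$ of* `SeqkMeans`$(Q,\mathbf w,m)$ *satisfies $\mathrm{cost}(Q,\mathbf w,X)\le4\beta\cdot\mathrm{cost}(Q,\mathbf w,F)$.*

*Proof.* The set $\{f^Q:f\in F\}$ is a feasible solution. For $q\in Q$ and $f=q^F$, we have $d(q,f^Q)\le d(q,f)+d(f,f^Q)\le2d(q,f)$. ∎

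**Doubling Dimension.** This is the least $D$ such that every ball in $P$ can be covered by at most $2^D$ balls of half the radius.

**Fact 3.** *For $0<\delta\le1$ and $s>0$, a ball of radius $2s$ contains at most $(8/\delta)^D$ points whose pairwise distances exceed $\delta s$.*

*Proof.* Halving the radius $\lceil\log_2(4/\delta)\rceil$ times covers the ball by at most $(8/\delta)^D$ balls of radius at most $\delta s/2$. Each contains at most one of the points. ∎

**Model of Computation.** A MapReduce round distributes key-value pairs, possibly with replication, to *reducers* that work independently. *Local memory* is the largest space used by one application of a map or reduce function. As in the accounting of [5], a sequential routine is charged space linear in its input. Ties and arbitrary choices follow a fixed rule, so reducers running a routine on the same input obtain the same output. Randomized routines are given a common seed, and our bounds then hold whenever the calls meet their guarantees.

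## 3 MapReduce algorithm for k-means with $z$ outliers

We first isolate a property of proxy functions that suffices for the approximation guarantee. We then obtain it in two rounds with few proxies.

### 3.1 Coreset construction with one cover

**Definition 1.** A proxy function $\pi$ is *$\varepsilon$-regular* if there is a function $r:P\to[0,\infty)$ such that, for all $p,q\in P$,

$$\text{(i) } d(p,\pi(p))\le r(p),\qquad \text{(ii) } r(q)\le r(p)+\varepsilon\, d(p,q),\qquad \text{(iii) } \|r\|\le\varepsilon\omega .$$

**Lemma 1.** *Let $(T,\mathbf w)$ be defined by an $\varepsilon$-regular proxy function $\pi$. Then the output $S$ of* `SeqWeightedkMeansOut`$(T,\mathbf w,k,z)$ *satisfies*

$$\mathrm{cost}(P\setminus\mathrm{out}_{\tau z}(P,S),S)\le\alpha(1+4\varepsilon)^2\cdot\mathrm{OPT}_{k,z}(P).$$

*Proof.* Let $p\in P$ and $c=p^{S^*}$. Following the path $\pi(p),p,c,\pi(c)$, and using (i) and then (ii), we get

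$$d(\pi(p),\pi(S^*))\le r(p)+d(p,c)+r(c)\le(1+\varepsilon)\,d(p,S^*)+2r(p).$$

The set $\pi(S^*)$ consists of at most $k$ points of $T$. So Fact 1 and (iii) give $\sqrt{\mathrm{OPT}_{k,z}(T,\mathbf w)}\le(1+3\varepsilon)\omega$. By (i) we also have $d_S\le d_S\circ\pi+r$, and Fact 1 yields

$$\|d_S\|_{[\tau z]}\le\|d_S\circ\pi\|_{[\tau z]}+\|r\|\le\sqrt\alpha\,(1+3\varepsilon)\omega+\varepsilon\omega\le\sqrt\alpha\,(1+4\varepsilon)\omega. \qquad ∎$$

We obtain the proxies from the greedy primitive of [8]. It takes $Q,X\subseteq P$, a precision $0<\delta\le1$ and a threshold $R\ge0$.

> `CoverWithBalls`$(Q,X,\delta,R)$
>
> 1. Let $r(p)=\delta\max\{R,d(p,X)\}$.
> 2. While some $q\in Q$ has no proxy, select such a $q$. Set $\pi(p)=q$ for every $p\in Q$ that has no proxy and satisfies $d(p,q)\le r(p)$, including $q$ itself.
> 3. Return the set $Y$ of selected points, each carrying the total weight of the points it represents.

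Condition (i) holds on $Q$ by construction. Condition (ii) holds for every $\varepsilon\ge\delta$, because $d_X$ is 1-Lipschitz. Moreover, a point is selected only if no earlier selection became its proxy, so

$$d(q,q')>\min\{r(q),r(q')\}\quad\text{for all distinct }q,q'\in Y. \tag{3}$$

**Lemma 2.** *Let $N_\delta=(8/\delta)^D(1+\frac12\log_2n)$. For each $x\in X$, at most $N_\delta$ points $q\in Y$ satisfy $q^X=x$ and $d(q,x)\le\sqrt n\,R$.*

*Proof.* If $R=0$, only $x$ can qualify. Otherwise, group these points by the integer $j$ for which $2^jR\le\max\{R,d(q,x)\}<2^{j+1}R$. Then $0\le j\le\frac12\log_2n$. Group $j$ lies in the ball of radius $2^{j+1}R$ around $x$, and by (3) its pairwise distances exceed $\delta2^jR$. Apply Fact 3 with $s=2^jR$. ∎

It remains to provide all reducers with a common $X$ and $R$. Given $0<\gamma\le1$, set

$$m=k+z,\qquad L=\big\lceil\sqrt{n/m}\,\big\rceil,\qquad\delta=\gamma/(16\beta).$$

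**First Round.** Split $P$ arbitrarily into parts $P_1,\dots,P_L$ whose sizes differ by at most one. Reducer $i$ runs `SeqkMeans` on $P_i$ with $m$ centers, obtaining $S_i$. Let $\sigma(p)=p^{S_i}$ for $p\in P_i$. The reducer outputs $S_i$, with weights $u_q=|\sigma^{-1}(q)|$, and the number $\mathrm{cost}(P_i,S_i)$.

**Second Round.** Reducer $i$ receives $P_i$ and all outputs of the first round. It forms $C=\bigcup_jS_j$ and computes $X=$ `SeqkMeans`$(C,\mathbf u,m)$, together with

$$A=\Big(\sum_j\mathrm{cost}(P_j,S_j)\Big)^{1/2},\qquad B=\mathrm{cost}(C,\mathbf u,X)^{1/2},\qquad R=\frac{A+B}{\sqrt n}.$$

It then outputs the weighted set $T_i=$ `CoverWithBalls`$(P_i,X,\delta,R)$.

The coreset $(T,\mathbf w)$ is the union of the weighted sets $T_i$.

**Lemma 3.** $\|d_X\|\le\sqrt n\,R\le8\beta\omega$.

*Proof.* Let $e(p)=d(p,\sigma(p))$, so that $A=\|e\|$ and $B=\|d_X\circ\sigma\|$. From $d_X\le e+d_X\circ\sigma$ we get $\|d_X\|\le A+B=\sqrt n\,R$.

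Summing Fact 2 over the parts gives $A\le2\sqrt\beta\,\|d_F\|\le2\sqrt\beta\,\omega$. Fact 2 for $(C,\mathbf u)$, together with $d_F\circ\sigma\le e+d_F$, gives

$$B\le2\sqrt\beta\,\|d_F\circ\sigma\|\le2\sqrt\beta\,(A+\omega).$$

Hence $A+B\le(4\beta+4\sqrt\beta)\,\omega\le8\beta\omega$. ∎

### 3.2 Complete algorithm

In the third round, one reducer collects $(T,\mathbf w)$ and returns $S=$ `SeqWeightedkMeansOut`$(T,\mathbf w,k,z)$. No step of the algorithm uses $D$.

**Theorem 1.** *For $0<\gamma\le1$, this 3-round algorithm returns a set $S$ of at most $\rho k$ centers with*

$$\mathrm{cost}(P\setminus\mathrm{out}_{\tau z}(P,S),S)\le\alpha(1+4\gamma)^2\cdot\mathrm{OPT}_{k,z}(P),$$

*and its local memory is $O\big(\sqrt{n(k+z)}\cdot(128\beta/\gamma)^D\cdot\log n\big)$.*

*Proof.* All reducers of the second round use the same function $r=\delta\max\{R,d_X\}$. So (i) and (ii) hold on all of $P$ with $\varepsilon=\gamma$. By Lemma 3,

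$$\|r\|\le\delta\big(\sqrt n\,R+\|d_X\|\big)\le16\beta\delta\,\omega=\gamma\omega.$$

The proxy function is therefore $\gamma$-regular, and Lemma 1 gives the cost bound.

Lemma 3 also shows that $d(p,X)\le\|d_X\|\le\sqrt n\,R$ for every $p\in P$. Thus $|T_i|\le mN_\delta$ by Lemma 2. A reducer holds $O(n/L+Lm)$ items in each of the first two rounds, and $O(LmN_\delta)$ items in the third. Both quantities are $O(\sqrt{nm}\,N_\delta)$, and $8/\delta=128\beta/\gamma$. ∎

Theorem 1 implies (1), since $\alpha(1+4\gamma)^2\le\alpha+24\alpha\gamma$. It implies (2), since $k+z\le\rho k+\tau z$ and

$$(128\beta/\gamma)^D=\gamma^D\cdot\big(8\sqrt{2\beta}/\gamma\big)^{2D}.$$

This completes the proof of the main result.

## 4 Instantiation with the original construction

Theorem 3 of [5] is phrased for a specific algorithm, so we check that our lemmas cover that algorithm too. Its parameters are $k'=\rho k+\tau z$, $L=\lceil\sqrt{n/k'}\rceil$ and $\delta=\gamma/\sqrt{2\beta}$. We may assume $k'\le n$, since otherwise the whole input fits within (2).

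In the first round, reducer $i$ obtains $S_i$ from `SeqkMeans` on $P_i$ with $k'$ centers. It sets $R_i=\sqrt{\mathrm{cost}(P_i,S_i)/|P_i|}$ and computes $C_i=$ `CoverWithBalls`$(P_i,S_i,\delta,R_i)$.

In the second round, let $A^2=\sum_j\mathrm{cost}(P_j,S_j)$ and $R=A/\sqrt n$. Reducer $i$ obtains $S_C$ from `SeqkMeans` on the weighted set $C=\bigcup_jC_j$ with $k'$ centers. It computes $C'=$ `CoverWithBalls`$(C,S_C,\delta,R)$ and then $T_i=$ `CoverWithBalls`$(P_i,C',\delta,R)$. The third round is as in Subsection 3.2.

**Theorem 2** ([5, Theorem 3]). *For $0<\gamma\le1$, this algorithm satisfies (1) and (2).*

*Proof.* *Cost.* Let $\phi:P\to C$ and $\psi:C\to C'$ be the proxy maps of the first two covers, and let $B=\|d_{S_C}\circ\phi\|$. Note that $\delta\sqrt\beta\le\gamma$. As in Lemma 3, $A\le2\sqrt\beta\,\omega$. The covering radii and Fact 2 then give, in turn,

$$\|d(\cdot,\phi(\cdot))\|\le2\delta A\le4\gamma\omega,$$

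$$B\le2\sqrt\beta\,\|d_F\circ\phi\|\le2\sqrt\beta\,(1+4\gamma)\,\omega\le10\sqrt\beta\,\omega,$$

$$\|d(\phi(\cdot),\psi(\phi(\cdot)))\|\le\delta(A+B)\le12\gamma\omega.$$

So $\|d_{C'}\|\le16\gamma\omega$. The radius $r=\delta\max\{R,d_{C'}\}$ of the last cover thus satisfies $\|r\|\le\delta(A+16\gamma\omega)\le18\gamma\omega$. Lemma 1 with $\varepsilon=18\gamma$ proves (1).

*Memory.* Write $N=N_\delta$. Lemma 2 gives $|C_i|\le k'N$. In the second round, $\sqrt n\,R=A$ reflects only the local costs and need not bound the distances to $S_C$ or $C'$. For this reason we do not use the bound on $|C'|$ stated in [5], and count only the part of $C'$ close to $P_i$.

If $A=0$, then $T_i\subseteq P_i=S_i$. Otherwise, let $W$ be the union of the balls of radius $2A$ around the points of $S_i$. Every point of $P_i$ is within distance $A$ of $S_i$, so $T_i\subseteq W$. Call a point of $C'$ *far* if its distance from $S_C$ exceeds $A$. Call a point of $T_i$ *far* if its distance from $C'$ exceeds $A$. By (3) and Fact 3 with $s=A$, each of $C'$ and $T_i$ has at most $k'N$ far points in $W$.

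By Lemma 2, at most $k'N$ points of $C'$ are not far, so $|C'\cap W|\le2k'N$. If $q\in T_i$ is not far, then $q^{C'}\in W$, and Lemma 2 bounds the number of such $q$ by $2k'N^2$. Hence $|T_i|\le3k'N^2$. The local memory is $O(n/L+Lk'N^2)$, which is (2). ∎

## 5 Conclusions

One greedy cover around a common rough solution preserves both the input points and the optimal centers accurately enough, because its radius is Lipschitz and has small norm. This gives the theorem of [5] with a shorter proof, a simpler algorithm and less memory.

The argument uses the exponent 2 only through the choice of norm. For sums of $\ell$-th powers with $\ell\ge1$, the setting of [4], use the $\ell$-norm throughout, with $R=(A+B)/n^{1/\ell}$ and $\delta=\gamma/(16\beta^{2/\ell})$. The proof in Section 3 then gives the ratio $\alpha(1+4\gamma)^\ell$.
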